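\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}

\begin{document}

\title{Multiterminal Coding of Symmetric Binary Sources with the Erasure Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-encoder source coding when the decoder may erase symbols but may get only a vanishing fraction of them wrong. For the doubly symmetric binary source with any crossover probability $0<p<1/2$, we determine the rate distortion region of the one-helper problem. For $1/4\leq p<1/2$, we determine the entire region with two distortion constraints. For $p<1/4$, we do so under the added requirement that the encoder of the more distorted source knows which of its symbols are erased. In each case, timesharing between Slepian-Wolf and Ahlswede-K\"orner-Wyner codes is optimal. It follows that erasure distortion and logarithmic loss do not give proportional rate distortion functions in general networks, which answers a question of Courtade and Wesel. The converse also yields a form of Mrs.\ Gerber's lemma for a set of coordinates chosen after the source is seen.
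\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
In the multiterminal source coding problem, two encoders separately describe correlated sequences $X^n$ and $Y^n$ to a decoder that must meet distortion constraints $D_x$ and $D_y$. The principal solved cases are the following:
\begin{itemize}
\item One source is recovered losslessly. This covers the theorems of Slepian and Wolf \cite{SW}, of Ahlswede, K\"orner and Wyner \cite{AK,W}, and of Berger and Yeung \cite{BY}.
\item The sources are Gaussian and the distortion is quadratic \cite{WTV}.
\item The decoder outputs probability distributions and is charged the logarithmic loss. Courtade and Wesel \cite{CW} brought this measure to the problem and solved two cases. Courtade and Weissman \cite{CWe} then found the whole region.
\end{itemize}

Much less is known when the decoder must make hard decisions. Even in the one-helper problem, where $Y$ need not be reproduced, the quantize-and-bin bound of \cite{BHOTW} is not always tight \cite{WKA}. Recent preprints treat low distortions \cite{low} and the sum rate of the symmetric binary source at equal Hamming distortions \cite{sum}.

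A basic hard-decision criterion is the erasure distortion, which charges $0$ for a correct symbol, $1$ for an erasure and $\infty$ for an error. Exact results under this criterion include the Wyner-Ziv function of the symmetric binary source \cite{MI}, the sum rate of the binary erasure CEO problem \cite{WA}, and several multiple description tradeoffs \cite{AW}. Courtade and Wesel observed that, in single-encoder examples, the erasure and logarithmic-loss rate distortion functions agree up to scaling. They asked whether this persists in general networks. They also suggested that further lossy networks might reduce to solved lossless ones.

\subsection{Our Contribution}
We obtain exact regions under erasure distortion, with the infinite penalty understood as a limit of finite ones, as in \cite{WA}. For the doubly symmetric binary source with crossover probability $p\in(0,1/2)$, we solve:
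\begin{itemize}
\item The one-helper problem, for every $p$ and at all rates and distortions.
\item The problem with two distortion constraints, at all rates and distortions, when $p\geq 1/4$. For $p<1/4$ we obtain the same region, provided that the encoder of the more distorted source must know its erasure pattern.
\end{itemize}
For uniform sources with full-support additive noise on any finite abelian group, we also give the minimum sum rate and the region at equal distortions.

These regions are built from lossless ones, in the spirit of \cite{CW}, but they are not rescalings of the logarithmic-loss regions. The work lies in the converse. A code may choose what to erase according to both source sequences, and would like to erase the symbols on which the helper is misleading. We show that no such strategy improves on a fixed erasure pattern.

Section \ref{sec:results} states the problem and the results. Section \ref{sec:proofs} develops the properties of the erasure distortion and proves the theorems. Section \ref{sec:conc} describes what remains open.

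\section{Problem Statement and Results}\label{sec:results}
Logarithms are to base $2$, $h(\cdot)$ is the binary entropy function, $h^{-1}$ takes values in $[0,1/2]$, and $p*q=p(1-q)+q(1-p)$. The pairs $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$.

\begin{definition}
The source is \emph{additive} if $X$ is uniform on a finite abelian group and $Y=X+Z$, where $Z$ is independent of $X$ and takes every value with positive probability. The \emph{doubly symmetric binary source} DSBS$(p)$, $0<p<1/2$, is the two-element case. We write it multiplicatively: $X,Y\in\{1,-1\}$, $Z=XY$ and $\Pr\{Z=-1\}=p$.
\end{definition}

For an additive source, $Y$ is also uniform and independent of $Z$, and $H(X|Y)=H(Y|X)=H(Z)$.

A code of length $n$ consists of messages $M_x=f_x(X^n)$ and $M_y=f_y(Y^n)$ and a decoder output $(\hat X^n,\hat Y^n)=g(M_x,M_y)$. Each output symbol is either a source letter or the erasure symbol $e$. Given $D_x,D_y\in[0,1]$, we call it an \emph{$\epsilon$-code} if
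\begin{align*}
\frac1n\sum_{i=1}^n\Pr\{\hat X_i=e\}&\leq D_x+\epsilon,\\
\frac1n\sum_{i=1}^n\Pr\{\hat X_i\notin\{X_i,e\}\}&\leq\epsilon,
\end{align*}
and the same two inequalities hold for $Y$ with $D_y$.

\begin{definition}
The region $\mathcal R(D_x,D_y)$ consists of the pairs $(R_x,R_y)$ such that, for every $\epsilon>0$, some $\epsilon$-code has message sets of sizes at most $2^{n(R_x+\epsilon)}$ and $2^{n(R_y+\epsilon)}$.
\end{definition}

Equivalently, the distortions are achievable for every finite penalty on errors. If errors were literally forbidden, the decoder could output $X_i$ only when $M_x$ alone determines it, and even Slepian-Wolf coding would be excluded. See \cite{Ish} for a discussion of infinite-valued distortion measures.

Following \cite{CW}, we call the one-helper case $D_y=1$ the X-Distortion (XD) network. In the Joint Distortion (JD) network, $D_x=D_y=D$ and the symbols $X_i,Y_i$ are erased together. We also use a version of Steinberg's common reconstruction requirement \cite{St}.

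\begin{definition}
An $\epsilon$-code is \emph{pattern-aware} if there is a set $A(Y^n)\subseteq\{1,\dots,n\}$ whose symmetric difference with $\{i:\hat Y_i\neq e\}$ has expected size at most $\epsilon n$. The region attained by such codes is $\mathcal R_{pa}(D_x,D_y)$.
\end{definition}

The Slepian-Wolf region $\mathcal R_{SW}$ is given by $R_x\geq H(X|Y)$, $R_y\geq H(Y|X)$ and $R_x+R_y\geq H(X,Y)$. At these rates both sequences can be recovered with vanishing error probability \cite{SW}. For the DSBS$(p)$, $X^n$ alone can be so recovered at the rates in the closed convex set
\begin{align*}
\mathcal R_{AKW}&=\{(R_x,R_y):R_y\geq0,\ R_x\geq\Gamma(R_y)\},\\
\Gamma(r)&=h\big(p*h^{-1}([1-r]^+)\big)
\end{align*}
\cite{AK,W}. The convexity of $\Gamma$ is Mrs.\ Gerber's lemma \cite{MGL}.

We can now state the results.

\begin{theorem}\label{thm:XD}
For the DSBS$(p)$ with any $0<p<1/2$, and any $0\leq D_x<1$, a pair with $R_y\geq0$ lies in $\mathcal R(D_x,1)$ if and only if
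\begin{align*}
R_x\geq(1-D_x)\,\Gamma\!\left(\frac{R_y}{1-D_x}\right).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:full}
Consider the DSBS$(p)$, label the sources so that $D_x\leq D_y$, and define the Minkowski sum
\begin{align*}
\mathcal R^*=(1-D_y)\mathcal R_{SW}+(D_y-D_x)\mathcal R_{AKW}+[0,\infty)^2.
\end{align*}
\begin{enumerate}
\item[(a)] If $1/4\leq p<1/2$, then $\mathcal R(D_x,D_y)=\mathcal R^*$.
\item[(b)] For every $0<p<1/2$, $\mathcal R_{pa}(D_x,D_y)=\mathcal R^*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:JD}
For an additive source and $D_x\leq D_y$, the minimum sum rate is $(1-D_x)H(X)+(1-D_y)H(Y|X)$. For $D<1$, both $\mathcal R(D,D)$ and the region of the JD network equal $(1-D)\mathcal R_{SW}$.
\end{theorem}

These results answer the question of \cite{CW}. Fix $0<R_y<1$ in the XD network. Under logarithmic loss, the least $R_x$ is $[\Gamma(R_y)-D_x]^+$ \cite[Theorem 2]{CW}. The only rescaling of this function that has the correct value at $D_x=0$ and first vanishes at $D_x=1$ is $(1-D_x)\Gamma(R_y)$. The rate in Theorem \ref{thm:XD} is strictly smaller for all $0<D_x<1$, because the helper can concentrate its rate on the symbols that will be delivered. In the JD network the two sum rates do agree after scaling the distortion by $H(X,Y)$. The individual rate constraints require the different scale $H(X|Y)$, so there too the regions differ.

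The proof of Theorem \ref{thm:XD} gives an inequality of independent interest. For $A=\{1,\dots,n\}$, it is the usual vector form of Mrs.\ Gerber's lemma.

\begin{corollary}\label{cor:MGL}
For the DSBS$(p)$, let $A\subseteq\{1,\dots,n\}$ be any function of $X^n$ with $a=\E|A|>0$, and let $M$ be any function of $Y^n$. Then
\begin{align*}
H\big(A,(X_i)_{i\in A}\,\big|\,M\big)\geq a\,\Gamma\big(H(M)/a\big).
\end{align*}
\end{corollary}

\section{Proofs}\label{sec:proofs}
Put $\alpha_x=1-D_x$ and $\alpha_y=1-D_y$, so that $\alpha_x\geq\alpha_y$. One scheme gives achievability in all three theorems. Apply a Slepian-Wolf code to the first $\alpha_yn$ pairs, apply an Ahlswede-K\"orner-Wyner code to the next $(\alpha_x-\alpha_y)n$ pairs, and erase everything else. (For Theorem \ref{thm:JD}, use the rates $(H(X),0)$ on the second segment.) The erasure pattern is fixed, so the code is pattern-aware. Only the converses remain.

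Fix an $\epsilon$-code. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the source. From now on, $X,Y,Z,\hat X,\hat Y$ denote the symbols at time $T$, and $X^{\setminus T}$ denotes $X^n$ with that symbol removed. Define
\begin{gather*}
U=(M_x,Y^{\setminus T},T),\qquad W=(M_y,X^{\setminus T},T),\\
V=(M_y,Y^{T-1},T).
\end{gather*}
Since the source is memoryless, $U-X-Y$, $X-Y-W$ and $X-Y-V$ are Markov chains. Moreover, $(V,\hat X)$ is a function of $(U,Y)$, and $\hat Y$ is a function of $(W,X)$.

We write $o(1)$ for terms that vanish as $\epsilon\to0$, uniformly in $n$ and in the code. For an event $F$, $H(\,\cdot\,|\,\cdot\,,F)$ denotes entropy under the law conditioned on $F$.

\subsection{Properties of the Erasure Distortion}
The decoder's decision to erase may be correlated with the noise $Z$. Our first lemma places almost all unerased symbols inside an event that is independent of $Z$.

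\begin{lemma}\label{lem:F}
For an additive source, let $F$ be the event that $\max_x\Pr\{X=x|U\}\geq1-\sqrt\epsilon$. Then $F$ is independent of $Z$, and
\begin{gather}
\Pr\big(\{\hat X\neq e\}\cap F^c\big)=o(1),\label{eq:F1}\\
H(X|Y,U)\leq\Pr(F^c)H(X|Y,V,F^c)+o(1).\label{eq:F2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
By the chain $U-X-Y$, the noise $Z$ is independent of $(X,U)$, and hence of $F$. Let $\pi=\min_z\Pr\{Z=z\}$. Suppose that $F$ fails at $U=u$ and that the decoder outputs $\hat x\neq e$ at $(u,y)$. Then
\begin{align*}
\Pr\{X\neq\hat x,Y=y|u\}\geq\pi\sqrt\epsilon\geq\pi\sqrt\epsilon\,\Pr\{Y=y|u\}.
\end{align*}
Summing over such $y$ and averaging over $u$ shows that the probability in (\ref{eq:F1}) is at most $\sqrt\epsilon/\pi$.

For (\ref{eq:F2}), split the entropy according to $F$. The part on $F$ is $o(1)$ by Fano's inequality. On $F^c$, use that $V$ is a function of $(U,Y)$.
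\end{IEEEproof}

\begin{lemma}\label{lem:cut}
For an additive source,
\begin{align}
\tfrac1nH(M_x|Y^n)&\geq I(X;U|Y)\geq\alpha_xH(Z)-o(1),\label{eq:c1}\\
\tfrac1nH(M_y|X^n)&\geq I(Y;W|X)\geq\alpha_yH(Z)-o(1),\label{eq:c2}\\
\tfrac1nI(X^n;M_x,M_y)&\geq\alpha_xH(X)-o(1).\label{eq:c3}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $H(M_x|Y^n)=nH(X|Y)-H(X^n|M_x,Y^n)$, and the last entropy is at most $nH(X|Y,U)$. By Lemma \ref{lem:F}, $H(X|Y,V,F^c)\leq H(Z|F^c)=H(Z)$ and $\Pr(F^c)\leq D_x+o(1)$. Now (\ref{eq:F2}) gives (\ref{eq:c1}), and (\ref{eq:c2}) is symmetric. Finally, $\frac1nH(X^n|M_x,M_y)\leq H(X|\hat X)\leq D_xH(X)+o(1)$, by Fano's inequality and the uniformity of $X$.
\end{IEEEproof}

Since $H(M_x,M_y)=I(X^n;M_x,M_y)+H(M_y|X^n)$, every achievable pair satisfies
\begin{equation}\label{eq:cut}
\begin{gathered}
R_x\geq\alpha_xH(Z),\qquad R_y\geq\alpha_yH(Z),\\
R_x+R_y\geq\alpha_xH(X)+\alpha_yH(Z).
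\end{gathered}
\end{equation}
This proves Theorem \ref{thm:JD}. The following example shows why the curved part of the boundary needs a finer argument.

\begin{example}
Let $p=0.1$, $R_y=0.5$ and $D_x=0.25$. Theorem \ref{thm:XD} gives $R_x\approx0.456$, while the rescaled logarithmic-loss formula gives $0.523$. Suppose instead that the helper quantizes its whole sequence, and that the $X$-encoder is shown the result. That encoder can then erase equal numbers of agreements and disagreements with the quantized sequence, and it needs only $\Gamma(0.5)-0.25\approx0.447$. A tight converse therefore cannot give the helper's message to the $X$-encoder.
\end{example}

\subsection{Proof of Theorem \ref{thm:XD}}
From here on, the source is the DSBS$(p)$ and $\rho=1-2p=\E Z$. Let
\begin{align*}
\KL(b\|b')=\sum_{y=\pm1}\frac{1+by}{2}\log\frac{1+by}{1+b'y},\qquad\psi(b)=\KL(b\|0).
\end{align*}
A sign with mean $b$ has entropy $1-\psi(b)$. Put $B=\E[Y|V]$. By the chain rule,
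\begin{align}
H(M_y)=nI(Y;V)=n\,\E\psi(B).\label{eq:Ry}
\end{align}
Given a value of $V$ with $B=b$, the pair $(X,Y)$ has the law
\begin{align*}
P_b(x,y)=\tfrac14(1+by)(1+\rho xy).
\end{align*}
Under $P_b$, the signs $Y$ and $Z$ are independent, and $X$ has mean $\rho b$.

We will compare the backward channel $P_b(y|x)$ with a test channel $Q_b(y|x)$. Define the \emph{slope} of $Q_b$ to be $Q_b(1|1)-Q_b(1|{-1})$, and its \emph{mismatch} to be
\begin{align*}
\Delta(b)=\E_{P_b}\log\frac{P_b(Y|X)}{Q_b(Y|X)}\geq0.
\end{align*}
Under $P_b$ we have $H(Y|X)=h(p)-\psi(b)+\psi(\rho b)$. Therefore
\begin{align}
\psi(\rho b)+\Delta(b)=\psi(b)-h(p)-\E_{P_b}\log Q_b(Y|X).\label{eq:id}
\end{align}

The next claim is the core of the converse. Its first step, splitting the rate by conditioning on $Y^n$, follows the method of Wagner and Anantharam \cite{WA}. The parameter $\mu$ is needed only for Theorem \ref{thm:full}.

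\begin{claim}\label{cl:main}
Let $\sigma\in[0,\rho]$, $\kappa=\KL(\rho\|\sigma)$ and $\mu\geq0$. Suppose that each $Q_b$, $b\in[-1,1]$, has finite mismatch, slope in $[0,\sigma]$, and entries at most $2^{-\mu}$. Then every $\epsilon$-code satisfies
\begin{align*}
\tfrac1nH(M_x|M_y)\geq{}&\alpha_x(1-\kappa)+\alpha_y\mu\\
&+\E[\kappa-\psi(\rho B)-\Delta(B)]-o(1).
\end{align*}
\end{claim}
\begin{IEEEproof}
Write $H(M_x|M_y)=I(Y^n;M_x|M_y)+H(M_x|Y^n)$. The chain rule and (\ref{eq:c1}) give
\begin{align*}
\tfrac1nH(M_x|M_y)\geq I(Y;\hat X,\hat Y|V)+I(X;U|Y).
\end{align*}
Let $E=F\cap\{\hat X=X\}$ and $E'=\{\hat Y=Y\}$. Let $\tilde X$ equal $X$ on $E$ and $e$ elsewhere, and let $\tilde Y$ equal $Y$ on $E'$ and $e$ elsewhere. By (\ref{eq:F1}), the pair $(\tilde X,\tilde Y)$ differs from $(\hat X,\hat Y)$ with probability $o(1)$. In particular, $\Pr(E)\geq\alpha_x-o(1)$ and $\Pr(E')\geq\alpha_y-o(1)$. Fano's inequality, (\ref{eq:F2}) and the chain $X-Y-V$ now yield
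\begin{align}
\tfrac1nH(M_x|M_y)\geq H(X,Y|V)-H_1-H_2-o(1),\label{eq:H12}
\end{align}
where
\begin{align*}
H_1=H(Y|V,\tilde X,\tilde Y),\quad H_2=\Pr(F^c)H(X|Y,V,F^c).
\end{align*}

We bound these two entropies by cross-entropies. Define
\begin{align*}
\ell(z)=\frac{1+\rho z}{1+\sigma z},\qquad r_b(y)=\frac12\sum_xQ_b(y|x)\ell(xy).
\end{align*}
Then $\E\log\ell(Z)=\kappa$ and $\ell(1)\geq\ell(-1)$, so $\ell(1)\geq2^\kappa$. If $Q_b$ has slope $\gamma$, then
\begin{align*}
\sum_yr_b(y)=\frac{1+\gamma}2\,\ell(1)+\frac{1-\gamma}2\,\ell(-1)\leq1,
\end{align*}
because the middle expression is nondecreasing in $\gamma$ and equals $1$ at $\gamma=\sigma$. Its value at $\gamma=0$ is also at most $1$, which shows that $r_b(y)\leq2^{-\mu}$. Since $\gamma\geq0$, we have $Q_b(y|y)\geq Q_b(y|{-y})$, and so for all $x,y$,
\begin{align}
r_b(y)\geq\tfrac12Q_b(y|y)\ell(1)\geq2^{\kappa-1}Q_b(y|x).\label{eq:r}
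\end{align}

Abbreviate $Q=Q_B(Y|X)$ and $r=r_B(Y)$. Both are positive almost surely. We assert that
\begin{align*}
H_1&\leq\E\big[-1_E\log Q-1_{E^c}\log r\big]-\mu\Pr(E'),\\
H_2&\leq\E\Big[-1_{F^c}\log\frac{Q\,\ell(Z)}{2r}\Big].
\end{align*}
For the first bound, condition on $(V,\tilde X,\tilde Y)$. This determines $B$, whether $E$ and $E'$ occur, and the value of $X$ on $E$. Off $E'$, Gibbs' inequality applies. On $E'$, the entropy is zero, while $-\log Q$ and $-\log r$ are at least $\mu$. The second bound is Gibbs' inequality for the distribution $x\mapsto Q_b(y|x)\ell(xy)/(2r_b(y))$.

Add the two integrands, recalling that $E\subseteq F$. There are three cases:
\begin{enumerate}
\item On $E$, the sum is $-\log Q$.
\item On $F\setminus E$, it is $-\log r$, which by (\ref{eq:r}) is at most $-\log Q+1-\kappa$.
\item On $F^c$, it is $-\log Q+1-\log\ell(Z)$.
\end{enumerate}
Because $F$ is independent of $Z$, we have $\E[1_{F^c}\log\ell(Z)]=\kappa\Pr(F^c)$. Hence
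\begin{align*}
H_1+H_2\leq\E[-\log Q]+(1-\kappa)\Pr(E^c)-\mu\Pr(E').
\end{align*}
Finally,
\begin{align*}
H(X,Y|V)+\E\log Q&=H(X|V)-\E\Delta(B)\\
&=1-\E[\psi(\rho B)+\Delta(B)].
\end{align*}
Substituting in (\ref{eq:H12}) and noting that $\kappa\leq\psi(\rho)<1$ proves the claim.
\end{IEEEproof}

To choose the test channels we need a monotonicity property of the binary divergence.

\begin{lemma}\label{lem:mono}
For $c>0$, the ratio $\KL(b\|cb)/\psi(b)$ is nondecreasing on $0<b<\min\{1,1/c\}$.
\end{lemma}
\begin{IEEEproof}
We use the classical rule for quotients of power series. With sums over even $m\geq2$,
\begin{align}
\psi(b)\ln2=\sum_m\frac{b^m}{m(m-1)}.\label{eq:series}
\end{align}
Subtracting $\frac12\ln(1-c^2b^2)+b\tanh^{-1}(cb)$ gives
\begin{align*}
\KL(b\|cb)\ln2=\sum_m\frac{a_mb^m}{m(m-1)},
\end{align*}
where $a_m=1+(m-1)c^m-mc^{m-1}$. For every integer $m\geq1$,
\begin{align*}
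a_{m+1}-a_m=mc^{m-1}(1-c)^2\geq0.
\end{align*}
The ratio is the mean of $a_m$ under weights proportional to $b^m/(m(m-1))$. Its derivative with respect to $\ln b$ is the covariance of $a_m$ and $m$ under these weights, which is nonnegative.
\end{IEEEproof}

Fix $\theta>0$ and define
\begin{align*}
J(b)=\psi(\rho b)-\theta\psi(b),\qquad\kappa=\max_{|b|\leq1}J(b).
\end{align*}
The minimal points of $\mathcal R_{AKW}$ are $(1-\psi(\rho b),\psi(b))$, $0\leq b\leq1$. Thus $1-\kappa$ is the minimum of $R_x+\theta R_y$ over $\mathcal R_{AKW}$. Since $0\leq\kappa<\psi(\rho)$, there is a unique $\sigma\in(0,\rho]$ with $\KL(\rho\|\sigma)=\kappa$.

\begin{lemma}\label{lem:Q}
There are channels $Q_b$, $b\in[-1,1]$, with slopes in $[0,\sigma]$, such that $J(b)+\Delta(b)\leq\kappa$ for all $b$ and $\Delta(\pm1)=0$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat $b\geq0$ and to set $Q_{-b}(y|x)=Q_b(-y|{-x})$. Bayes' rule gives
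\begin{align*}
P_b(y|x)=\frac{1+y\big(b+\gamma_b(x-\rho b)\big)}2,\quad\gamma_b=\frac{\rho(1-b^2)}{1-\rho^2b^2}.
\end{align*}
The slope $\gamma_b$ decreases strictly from $\rho$ to $0$ on $[0,1]$. Let $b_0\in[0,1)$ satisfy $\gamma_{b_0}=\sigma$. For $b\geq b_0$, take $Q_b(y|x)=P_b(y|x)$. Then $\Delta(b)=0$, and $J(b)\leq\kappa$ by definition.

For $0\leq b\leq b_0$, take
\begin{align}
Q_b(y|x)&=\tfrac12\big[1+y\big(b+\sigma(x-\rho b)\big)\big]\label{eq:affine}\\
&=\tfrac12(1+\sigma z)(1+c_zby),\nonumber
\end{align}
where $z=xy$ and $c_z=(1-\rho\sigma)/(1+\sigma z)>0$. This expression is affine in $b$. It is positive at $b=0$ and at $b=b_0$, where it equals $P_{b_0}(y|x)$. It is therefore a channel of slope $\sigma$ throughout, and $c_zb_0<1$ for both values of $z$.

Under $P_b$, the independence of $Y$ and $Z$ gives
\begin{align*}
-\E_{P_b}\log Q_b(Y|X)=h(p)+\kappa-\psi(b)+\E\,\KL(b\|c_Zb).
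\end{align*}
By (\ref{eq:id}), $J(0)+\Delta(0)=\kappa$, and for $0<b\leq b_0$,
\begin{align*}
J(b)+\Delta(b)=\kappa+\psi(b)\left[\frac{\E\,\KL(b\|c_Zb)}{\psi(b)}-\theta\right].
\end{align*}
At $b=b_0$ the left side is $J(b_0)\leq\kappa$, so the bracket is nonpositive there. By Lemma \ref{lem:mono}, it is nonpositive for all smaller $b$.
\end{IEEEproof}

Apply Claim \ref{cl:main} with these channels and $\mu=0$, and use (\ref{eq:Ry}). We obtain
\begin{align}
&\tfrac1n\big[H(M_x|M_y)+\theta H(M_y)\big]\nonumber\\
&\quad\geq\alpha_x(1-\kappa)+\E[\kappa-J(B)-\Delta(B)]-o(1),\label{eq:main}
\end{align}
and the quantity inside the expectation is nonnegative. Letting $\epsilon\to0$ shows that $R_x+\theta R_y\geq\alpha_x(1-\kappa)$ for every $\theta>0$. These inequalities and their limits describe all supporting half-planes of the closed convex set $\alpha_x\mathcal R_{AKW}$. This proves Theorem \ref{thm:XD}.

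For Corollary \ref{cor:MGL}, take $M_x=(A,(X_i)_{i\in A})$ and $M_y=M$. With $\alpha_x=a/n$ and $\alpha_y=0$, this gives an $\epsilon$-code for every $\epsilon>0$. So (\ref{eq:main}) places $\frac1n(H(M_x|M_y),H(M_y))$ in $\alpha_x\mathcal R_{AKW}$, which is the assertion.

\subsection{Proof of Theorem \ref{thm:full}}
The set $\mathcal R^*$ is the sum of a compact convex set and the nonnegative quadrant. It is again enough to bound $R_x+\theta R_y$ for each $\theta>0$.

For $\theta\geq1$, the minimum over $\mathcal R^*$ is $\alpha_x+\theta\alpha_yh(p)$, and the matching bound follows from (\ref{eq:cut}). For $0<\theta\leq1$, the minimum is $\alpha_y(h(p)+\theta)+(\alpha_x-\alpha_y)(1-\kappa)$. Put $\lambda=\kappa-J(1)\geq0$. Since $J(1)=1-h(p)-\theta$, we must show that
\begin{align}
R_x+\theta R_y\geq\alpha_x(1-\kappa)+\alpha_y\lambda.\label{eq:goal}
\end{align}

\begin{claim}\label{cl:small}
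If $0<\theta\leq p$, then (\ref{eq:goal}) holds on $\mathcal R(D_x,D_y)$.
\end{claim}
\begin{IEEEproof}
Lemma \ref{lem:cap} in the appendix supplies channels with slopes in $[0,\sigma]$, entries at most $2^{-\lambda}$, and $J+\Delta\leq\kappa$. Apply Claim \ref{cl:main} with $\mu=\lambda$ and use (\ref{eq:Ry}).
\end{IEEEproof}

\begin{claim}\label{cl:large}
If $\rho^2\leq\theta\leq1$, then (\ref{eq:goal}) holds on $\mathcal R(D_x,D_y)$.
\end{claim}
\begin{IEEEproof}
By (\ref{eq:series}), $\psi(\rho b)\leq\rho^2\psi(b)$. Hence $J\leq0$, $\kappa=0$ and $\lambda=-J(1)$. We have
\begin{align*}
H(M_x|M_y)&+\theta H(M_y)=I(X^n;M_x,M_y)\\
&-(1-\theta)I(X^n;M_y)+\theta H(M_y|X^n).
\end{align*}
The chain rule gives $I(X^n;M_y)\leq nI(X;W)$, and the chain $X-Y-W$ gives $I(Y;W|X)=I(Y;W)-I(X;W)$. By (\ref{eq:c2}) and (\ref{eq:c3}), the displayed quantity divided by $n$ is at least
\begin{align*}
\alpha_x-I(X;W)+\theta I(Y;W)-o(1).
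\end{align*}
This equals $\alpha_x-\E J(B')-o(1)$, where $B'=\E[Y|W]$. By (\ref{eq:F1}) with the sources exchanged, $|B'|\geq1-2\sqrt\epsilon$ with probability at least $\alpha_y-o(1)$. Since $J$ is even, continuous and nonpositive, $-\E J(B')\geq\alpha_y\lambda-o(1)$.
\end{IEEEproof}

If $p\geq1/4$, then $\rho^2\leq1/4\leq p$. The two claims then cover all of $(0,1]$, which proves part (a). Part (b) follows from the next claim.

\begin{claim}
For all $0<p<1/2$ and $0<\theta\leq1$, (\ref{eq:goal}) holds on $\mathcal R_{pa}(D_x,D_y)$.
\end{claim}
\begin{IEEEproof}
Let $S_i=Y_i$ for $i\in A(Y^n)$ and $S_i=e$ otherwise. Then $\Pr\{S_T\neq\hat Y\}\leq2\epsilon$, so $\frac1nH(S^n|M_x,M_y)=o(1)$ by Fano's inequality. Replace $M_y$ by $(M_y,S^n)$, which is still a function of $Y^n$, and keep the same decoder. The identity
\begin{align*}
&H(M_x|M_y)+\theta H(M_y)\\
&\qquad=(1-\theta)H(M_x|M_y)+\theta H(M_x,M_y)
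\end{align*}
shows that this raises the left side of (\ref{eq:main}) by at most $o(1)$.

For the new code, $V$ determines $Y$ whenever $T\in A(Y^n)$. Hence $|B|=1$ with probability at least $\alpha_y-2\epsilon$. On that event the quantity inside the expectation in (\ref{eq:main}) equals $\lambda$, and elsewhere it is nonnegative. Letting $\epsilon\to0$ gives (\ref{eq:goal}).
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For the doubly symmetric binary source under erasure distortion, we solved the one-helper problem for every $p$ and the full two-encoder problem for $p\geq1/4$. The optimal codes timeshare between lossless codes, and the regions differ from those under logarithmic loss.

For $p<1/4$ and $D_x<D_y<1$, we have not shown that pattern awareness can be dropped. Without it, our converse matches $\mathcal R^*$ for every weight $\theta$ outside the interval $(p,(1-2p)^2)$. We expect the same to hold inside it.

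Some symmetry is necessary for timesharing to be optimal. A single Bernoulli$(q)$ source with $q<1/2$ has $R(D)=h(q)-D<(1-D)h(q)$ for $0<D\leq2q$. Whether Theorem \ref{thm:XD} has a counterpart for additive sources on larger groups is open, since Lemmas \ref{lem:mono} and \ref{lem:Q} are specific to bits.

\section*{Appendix}
Here we construct the channels used in Claim \ref{cl:small}.

\begin{lemma}\label{lem:cap}
If $0<\theta\leq p$, there are channels $Q_b$, $b\in[-1,1]$, with slopes in $[0,\sigma]$ and entries at most $2^{-\lambda}$, such that $J(b)+\Delta(b)\leq\kappa$ for all $b$.
\end{lemma}
\begin{IEEEproof}
Let $\tau=2^{-\lambda}$. By Lemma \ref{lem:Q}, we may assume $\tau<1$. As $b$ runs over $[-1,1]$, each $P_b(1|x)$ increases strictly from $0$ to $1$, and $P_b(1|1)>P_b(1|{-1})$ for $|b|<1$. Define $-1<b_1<b_2<1$ by
\begin{align*}
P_{b_1}(1|1)=P_{b_2}(1|{-1})=\tau.
\end{align*}
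For $b\in[b_1,1]$, consider the capped channel
\begin{align*}
\bar Q_b(1|x)=\min\{P_b(1|x),\tau\}=1-\bar Q_b(-1|x).
\end{align*}
Let $\Xi(b)$ be $J(b)$ plus the mismatch of $\bar Q_b$. We first show that $\Xi\leq\kappa$ on $[b_1,1]$. By (\ref{eq:id}),
\begin{align*}
\Xi(b)&=(1-\theta)\psi(b)-h(p)+L_1(b)+L_{-1}(b),\\
L_x(b)&=-\sum_yP_b(x,y)\log\bar Q_b(y|x).
\end{align*}
The function $L_1$ is affine on $[b_1,1]$, and $L_{-1}$ is affine on $[b_2,1]$. On $[b_1,b_2]$, the function $L_{-1}$ equals $-\sum_yP_b(-1,y)\log P_b(y|{-1})$. By Gibbs' inequality, this expression lies below the extension of the affine piece on all of $(-1,1)$, with equality at $b_2$. So $L_{-1}$ is continuously differentiable at $b_2$. On $(b_1,b_2)$,
\begin{align*}
L_{-1}''(b)\ln2&=-\frac{1+\rho b}{2(1-b^2)}+\frac{\rho^2}{2(1-\rho b)}\\
&=-\frac{1-\rho^2}{2(1-b^2)(1-\rho b)}\geq-\frac{1-p}{1-b^2},
\end{align*}
where we used $1-\rho b\geq1-\rho$ and $(1+\rho)/2=1-p$. Since $\psi''(b)\ln2=1/(1-b^2)$ and $\theta\leq p$, the function $\Xi$ is convex on $[b_1,1]$. Its endpoint values are $\Xi(b_1)=J(b_1)\leq\kappa$ and $\Xi(1)=J(1)+\lambda=\kappa$. Hence $\Xi\leq\kappa$.

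Next, let $b^*\in[0,1]$ maximize $J$. The channel (\ref{eq:affine}) has positive mismatch on $[0,b_0)$, and $\bar Q_b$ has positive mismatch on $(b_1,1]$. Therefore $J<\kappa$ on both intervals, and so $b_0\leq b^*\leq b_1$.

We may thus take $Q_b$ to be (\ref{eq:affine}) on $[0,b_0]$, the channel $P_b(y|x)$ on $[b_0,b_1]$, and $\bar Q_b$ on $[b_1,1]$. The pieces agree at the junctions, and $J+\Delta\leq\kappa$ throughout. On the last piece the slope lies in $[0,\gamma_b]\subseteq[0,\sigma]$.

Both $Q_b(1|1)$ and $Q_b(1|{-1})$ are nondecreasing in $b$, and their sum is $1$ at $b=0$. Hence $Q_b(-1|{-1})\leq Q_b(1|1)$. As the slope is nonnegative, $Q_b(1|1)$ is the largest entry, and it is at most $\tau$. Negative $b$ is handled by reflection, as in Lemma \ref{lem:Q}.
\end{IEEEproof}

\end{document}
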